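# Experiment First, Elicit Later: The Limits of Adaptive Learning Under Spending Parity with Tabular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Chohlas-Wood et al. (2021) show that a policy balancing outcomes against spending parity can be learned by assigning each of $K$ actions equally often. We ask how much is gained by tailoring the experiment to stakeholders' preferences and adapting it to outcomes. We work with tabular rewards, means in $[0,1]$, and a regular noise family such as the unit-variance Gaussian. Regret is measured in the worst case over the means.

Equal assignment can waste a factor of order $K$ in sample size. One fixed design removes this waste up to logarithmic factors: assign the $j$-th cheapest action with probability proportional to $1/\min(j,K+1-j)$. Let $\Lambda=\lceil\log_2(K/\epsilon)\rceil$, and suppose that some adaptive experiment, built for a given population, budget, and parity penalty, attains expected regret $\epsilon\le1/2$ with $n\ge\Lambda$ clients. Then $O(n\Lambda\log K)$ clients from the fixed design, with a suitable decision rule, attain regret $O(\Lambda^2\epsilon)$. The constants do not depend on the contexts, the costs, the groups, or the parity weights. The main step is a lower bound on adaptive experiments that holds separately for every such problem. We also show that logarithmic losses are unavoidable for static designs. With two parity criteria, every static design chosen before the weights are known can again lose a factor of order $K$.

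## 1 Introduction

Public agencies often run a pilot study before deciding who should receive a costly service. Chohlas-Wood, Coots, Zhu, Brunskill, and Goel (2021) give a framework for making this decision equitably. Stakeholders state how they would trade better outcomes against more equal spending across groups. The agency estimates the effect of each action and then maximizes the resulting utility within its budget. For a set $\mathcal X$ of contexts and $K$ actions, the authors prove that round-robin assignment learns an $\epsilon$-optimal policy from $\tilde O(|\mathcal X|K/\epsilon^2)$ clients.

That bound is the same for every budget and every set of parity weights, although the difficulty of learning is not. Consider an agency with many ways of helping people get to court, ranging from a bus pass to a door-to-door ride. A tight budget may leave only a few options in contention, and a strong preference for parity may do the same. An experiment that knows the preferences can focus on those options. An adaptive experiment can also shift its focus as it learns how much will be spent on each group.

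Both advantages are hard to obtain in practice. Outcomes arrive late, and the survey of Chohlas-Wood et al. found wide disagreement about the right trade-off. We therefore ask how much these advantages are worth.

For spending parity with tabular rewards, we show that they are worth only logarithmic factors in sample size and worst-case regret. The comparison is with a single static design that uses nothing but the ranking of the actions by cost. It holds problem by problem. If a particular budget, family of overlapping groups, and set of weights makes learning easy for any experiment, then learning is nearly as easy from this design. One dataset can thus serve stakeholders whose preferences are elicited afterward.

Section 2 reviews related work, and Section 3 introduces the design and the setting. Section 4 states our lower bound for adaptive experiments and the resulting guarantee. Section 5 shows that round-robin assignment has no such guarantee, that logarithmic losses are necessary, and that the result fails with a second parity criterion. Section 6 discusses limitations. Proofs appear in the appendices.

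## 2 Related Work

Our results connect to work on policy learning, on the value of adaptivity, and on exploration before an objective is known.

Without budgets or parity, tabular policy learning separates across contexts. Shahverdikondori et al. (2026) determine its minimax rate for each context distribution, and uniform assignment is then optimal up to logarithms. Zanette et al. (2021) give static designs for linear contextual bandits. Chzhen et al. (2023) study cumulative regret under spending-parity constraints. Zheng et al. (2017) and Tang et al. (2024) give adaptive methods for linear programs with unknown coefficients. None of these works compares a fixed design with the best adaptive experiment for each parity penalty.

The closest result is that of Maiti, Xu, and Jamieson (2026). In linear bandits, they show that adaptivity saves only logarithmic factors for several specific action sets, including hypercubes, $m$-sets, and products of simplices. They also construct a set where it saves a polynomial factor. Their static designs are optimized for the given set. Our feedback model is different, and our comparison covers every convex penalty on spending with one design. For this class, the best general comparison we know of loses a factor of $K$. It replays an adaptive algorithm on uniformly randomized data (Li et al., 2011).

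Reward-free and preference-free exploration (Jin et al., 2020; Wu et al., 2021) also collect data before the objective is fixed. Those papers prove one accuracy bound that holds for all objectives. We compete with the accuracy attainable for each objective separately.

Several of our tools are familiar. Harmonic allocations appear in best-arm identification, where arms are ranked by estimated reward (Audibert et al., 2010; Abbasi-Yadkori et al., 2018). Sampling by inverse depth (Tukey, 1975) is close in spirit to sensitivity sampling (Langberg and Schulman, 2010). We also use the hidden-arm construction of Auer et al. (2002), pessimistic estimates (e.g., Jin et al., 2021), and the replay method above. The new ingredient is the argument that turns hidden arms into a lower bound when an arbitrary convex penalty couples the contexts.

## 3 Designing Experiments Before Preferences Are Known

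### 3.1 Motivating Example

Suppose the agency has $K$ forms of assistance. One stakeholder favors a budget so small that only the two cheapest can be offered widely. A second wants to raise spending on an underserved group so far that only the most expensive options matter for that group. A third cares only about appearance rates. Round-robin assignment suits the third stakeholder, but spends most of its sample on questions the first two do not have.

One might expect a fourth stakeholder to care about only two options in the middle of the price range. But a middle-priced option has many substitutes. If $j$ options are at least as cheap and $j$ are at least as expensive, its cost is matched by $j$ lotteries with disjoint supports. Neither the budget nor spending parity can tell these lotteries apart. This suggests that when a middle option matters, about $j$ others matter too, so that it needs only about a $1/j$ share of the sample.

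Accordingly, label the actions in each context $x$ so that their costs satisfy $c_{x1}\le\dots\le c_{xK}$, breaking ties arbitrarily. The *depth* of action $a$ is
$$d(a)=\min(a,K+1-a).$$
The *harmonic design* independently gives each client action $a$ with probability
$$\frac{1}{H\,d(a)},\qquad\text{where } H=\sum_{a=1}^K\frac1{d(a)}=\Theta(\log K).$$

### 3.2 Setting

Clients arrive with independent contexts from a known distribution $p$ on a finite set $\mathcal X$, and $K\ge2$. Action $a$ in context $x$ yields an independent reward with law $\nu_{\theta_{xa}}$. The *table* of means $\theta\in\Theta=[0,1]^{\mathcal X\times K}$ is unknown.

We assume that the family $(\nu_\mu)$ is known, that $\nu_\mu$ has mean $\mu$ and 1-subGaussian noise, and that
$$\mathrm{KL}(\nu_\mu\,\|\,\nu_{\mu'})\le 2(\mu-\mu')^2. \tag{1}$$
This covers unit-variance Gaussian rewards. After the rescaling $y\mapsto2y-1/2$, it also covers binary outcomes with success probabilities in $[1/4,3/4]$.

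A policy $\pi$ specifies a lottery $\pi_x$ over actions in each context. It spends $s_x(\pi)=\sum_a\pi_{xa}c_{xa}$ per client in context $x$. The policy is feasible if $s(\pi)$ lies in a closed convex set $\mathcal S$, and we assume that some policy is feasible. Its utility is
$$U_\theta(\pi)=\sum_xp_x\sum_a\pi_{xa}\theta_{xa}-\psi(s(\pi)),$$
where $\psi$ is continuous and convex. The spending-parity model of Chohlas-Wood et al. is the case
$$\mathcal S=\{s:\mathbb E[s_X]\le b\},\qquad \psi(s)=\sum_{g\in\mathcal G}\lambda_g\bigl|\mathbb E[s_X\mid X\in g]-\mathbb E[s_X]\bigr|,$$
where the groups $g$ may overlap. We call $(p,c,\mathcal S,\psi)$ a *problem*.

For any real table, let $h(\theta)$ be the maximum of $U_\theta$ over feasible policies. The *regret* of $\pi$ is $h(\theta)-U_\theta(\pi)$. A feasible policy that minimizes $\psi$ has regret at most 1 on $\Theta$, and we call it the *default*.

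An *$(n,\epsilon)$-experiment* treats $n$ clients and returns a feasible policy whose expected regret is at most $\epsilon$ for every $\theta\in\Theta$. It may know the problem, randomize, and adapt after every outcome. A design is *static* if its assignments do not depend on outcomes. Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change between statements.

## 4 Sample Complexity Bounds Under Spending Parity

We first record some properties of $h$. Let $V_x(s)$ be the largest mean reward of a lottery in context $x$ with expected cost $s$. Define the *envelope* of $\theta$ by $\bar\theta_{xa}=V_x(c_{xa})$.

**Lemma 1.** *For all real tables $\theta$ and $\theta'$:*

*(a) The function $h$ is convex, and $h(\theta)-h(\theta')\le\sum_xp_x\max_a(\theta_{xa}-\theta'_{xa})_+$. In particular, $h$ is nondecreasing.*

*(b) We have $\theta_{xa}\le\bar\theta_{xa}\le\max_j\theta_{xj}$ and $h(\bar\theta)=h(\theta)$.*

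*(c) Some optimal policy uses at most two actions in each context.*

*Proof.* Part (a) holds because $h$ is a maximum of the affine functions $\theta\mapsto U_\theta(\pi)$. The graph of $V_x$ is the upper boundary of the convex hull of the points $(c_{xa},\theta_{xa})$. So $V_x$ is concave, is linear between consecutive costs, is attained with at most two actions, and is unchanged when $\bar\theta$ replaces $\theta$. Feasibility and $\psi$ depend only on spending, which gives (b) and (c). ∎

### 4.1 A Lower Bound for Adaptive Experiments

Fix $0<\epsilon\le1/2$ and $n$, and set
$$\Lambda=\lceil\log_2(K/\epsilon)\rceil,\qquad k_0=128\Lambda,\qquad r_x(d)=\min\Bigl\{1,\sqrt{d/(np_x)}\Bigr\}.$$
Roughly, $r_x(d)$ is the error in estimating a mean from a $1/d$ share of the clients in context $x$.

Call an action *inner* if $d(a)\ge2k_0$, and *outer* otherwise. Let $\theta^\downarrow$ agree with $\theta$ on outer actions, and set
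$$\theta^\downarrow_{xa}=\bigl(\theta_{xa}-r_x(d(a))\bigr)_+\quad\text{for inner }a.$$

**Theorem 1 (Adaptive Lower Bound).** *Consider any problem in the setting of Section 3.2. If it admits an $(n,\epsilon)$-experiment with $\epsilon\le1/2$ and $n\ge\Lambda$, then*
$$\epsilon\ \ge\ \frac{c_0}{\Lambda^2}\,\sup_{\theta\in\Theta}\bigl[h(\theta)-h(\theta^\downarrow)\bigr].$$

In words, if errors of size $r_x(d(a))$ on the inner actions can change the optimal utility substantially, then every adaptive experiment has large regret on some table.

The substitution argument of Section 3.1 does not prove this by itself. An experiment that finds good actions in a few contexts may move its spending to those contexts. Also, making the substitutes competitive may change the optimal spending, or may require means above 1. The proof in Appendix A therefore lowers the table in $O(\Lambda)$ random steps and re-optimizes after each one. It uses hard instances built from the current table to show that each step costs $O(\Lambda\epsilon)$.

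### 4.2 A Guarantee for the Harmonic Design

**Theorem 2 (One Design for All Preferences).** *Consider any problem in the setting of Section 3.2 that admits an $(n,\epsilon)$-experiment with $\epsilon\le1/2$ and $n\ge\Lambda$. There is a decision rule that uses at most $Cn\Lambda\log K$ clients from the harmonic design and returns a feasible policy $\hat\pi$ with*
$$\mathbb E\bigl[h(\theta)-U_\theta(\hat\pi)\bigr]\le C\Lambda^2\epsilon\qquad\text{for every }\theta\in\Theta.$$

The design does not depend on $p$, the budget, the groups, the weights, $n$, or $\epsilon$. These enter only through the sample size and the analysis of the data.

The decision rule, given in Appendix B, replaces the inner means by lower confidence bounds. It then replays the adaptive experiment, using real outcomes for outer actions and simulated outcomes for inner ones. Theorem 1 shows that the replacement loses little utility. There are only $O(\Lambda)$ outer actions, so the replay discards far fewer observations than it would under uniform assignment.

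## 5 Limits of Static Designs

We next ask whether Theorem 2 could hold for another design, or for more than one parity criterion. The general utility of Chohlas-Wood et al. allows $L$ criteria $f_1,\dots,f_L$, with penalty
$$\sum_{g,\ell}\lambda_{g,\ell}\,\bigl|\mathbb E[f_\ell\mid X\in g]-\mathbb E[f_\ell]\bigr|.$$

Describe each action by its vector of criteria $F_a\in[0,1]^L$, with cost as the first coordinate, and suppose these vectors are distinct. Let $d_F(a)$ be the Tukey depth of $F_a$, that is, the smallest number of the points $F_1,\dots,F_K$ in a closed halfspace containing $F_a$. Put
$$H_F=\sum_a\frac1{d_F(a)}.$$

Given $n$, consider a population with a main context of probability $1-1/n$ that faces this menu. Add two reference groups, each a single context of probability $1/(2n)$. All actions have criteria $(0,\dots,0)$ in the first reference group and $(1,\dots,1)$ in the second. The budget is slack, and rewards are as in Section 3.2.

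**Theorem 3 (The Price of Eliciting Later).** *For every such menu there is an $n_0$ for which the following holds whenever $N\ge n\ge n_0$. For every static design with $N$ clients, there are parity weights that admit an $(n,\epsilon)$-experiment, for some $\epsilon\ge n^{-1/2}$, while every decision rule based on the design has worst-case expected regret at least*
$$c_0\,\epsilon\sqrt{H_F\,n/N}.$$
*For round-robin assignment, $H_F$ can be replaced by $K$. For the menus $F_a=a/K$ and $F_a=(a/K,\,a^2/K^2)$, one can take $n_0=K^4$.*

With spending as the only criterion, $H_F=H$. To stay within a constant factor of the adaptive regret, round-robin assignment may therefore need $\Omega(Kn)$ clients. Every static design chosen before the weights may need $\Omega(n\log K)$.

The second menu corresponds to parity in both the mean and the second moment of spending. Its points are in convex position, so $H_F=K$. Taking $n=K^4$ keeps $\Lambda=O(\log K)$, which shows that Theorem 2 cannot extend to two criteria.

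A loss in $\log(1/\epsilon)$ is also unavoidable, even when the static design knows the problem.

**Proposition 1.** *For all large $K$, there is a problem with a budget and no parity penalty that admits an $(n,\epsilon)$-experiment with $\Lambda=\Theta(K)$, while every static design with $N\ge n$ clients has worst-case expected regret at least $c_0\epsilon\sqrt{\Lambda n/N}$.*

Both results are proved in Appendix C.

## 6 Discussion

For tabular rewards and spending parity, the round-robin design of Chohlas-Wood et al. can be improved by a factor of nearly $K$ on some problems. The improvement requires only the cost ranking of the actions. Knowing the preferences and adapting to outcomes yield at most logarithmic further gains in sample size and worst-case regret.

These conclusions have several limits. First, we count clients, and do not measure the money spent or the utility earned during the pilot. Second, the benchmark is tailored to the problem but is evaluated on its worst table. Adaptivity may help much more on a particular table, so our results are consistent with the simulations of Chohlas-Wood et al. Third, our decision rule uses the adaptive experiment as a subroutine. We have not shown that their plug-in linear program has the same guarantee.

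Finally, our constants are large, and the results describe scaling for large menus. We have shown that losses in $\log K$ and in $\log(1/\epsilon)$ are each necessary, but we have not determined the best exponents.

## References

Abbasi-Yadkori, Y., Bartlett, P., Gabillon, V., Malek, A., and Valko, M. (2018). Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Chohlas-Wood, A., Coots, M., Zhu, H., Brunskill, E., and Goel, S. (2021). Learning to be fair: A consequentialist approach to equitable decision-making. arXiv:2109.08792.

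Chzhen, E., Giraud, C., Li, Z., and Stoltz, G. (2023). Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. arXiv:2305.15807.

Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.

Jin, Y., Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Langberg, M. and Schulman, L. (2010). Universal ε-approximators for integrals. *SODA*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.

Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Shahverdikondori, M., Etesami, J., and Kiyavash, N. (2026). Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.

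Tang, D., Jain, R., Nayyar, A., and Nuzzo, P. (2024). Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090.

Tukey, J. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*.

Wu, J., Braverman, V., and Yang, L. (2021). Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*.

Zanette, A., Dong, K., Lee, J., and Brunskill, E. (2021). Design of experiments for stochastic contextual linear bandits. *NeurIPS*.

Zheng, S., Waggoner, B., Liu, Y., and Chen, Y. (2017). Active information acquisition for linear optimization. arXiv:1709.10061.

# Appendices

## A Proofs for Section 4.1

Fix an $(n,\epsilon)$-experiment with $\epsilon\le1/2$ and $n\ge\Lambda$, and let
$$\gamma=4/k_0=1/(32\Lambda).$$
Note that $\Lambda\ge2$ and $Ke^{-\Lambda}\le K2^{-\Lambda}\le\epsilon$. We use the following Chernoff bound: a binomial or Poisson variable with mean $\mu$ is below $(1-\beta)\mu$ with probability at most $e^{-\beta^2\mu/2}$.

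### A.1 Hiding One Good Action in Each Context

The first lemma says that an experiment facing hidden improvements does no better than if it could use them in a small, independently chosen set of contexts.

**Lemma 2.** *Let $\theta^0\in\Theta$ and $T\subseteq\mathcal X$. For each $x\in T$, let $S_x$ be a set of $k_x\ge k_0$ actions. Let $v^x$ be a table supported on $\{x\}\times S_x$, with entries in $[0,r_x(2k_x)/k_0]$, such that $\theta^0+v^x\in\Theta$.*

*Draw $J_x\in S_x$ uniformly and independently. Form $\theta^J$ by adding to $\theta^0$ only the entry $(x,J_x)$ of each $v^x$. Then*
$$\mathbb E\,h(\theta^J)\le2\epsilon+\mathbb E\,h\Bigl(\theta^0+\sum_{x\in T}\xi_xv^x\Bigr),$$
*where the $\xi_x$ are independent Bernoulli$(\gamma)$ variables.*

*Proof.* Let a Poisson$(4n)$ number of clients arrive. Run the experiment on the first $n$ and treat the rest arbitrarily. If fewer than $n$ arrive, which has probability at most $e^{-n}\le\epsilon$, return the default. The output $\hat\pi$ satisfies
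$$\mathbb E\,h(\theta^J)\le2\epsilon+\mathbb E\,U_{\theta^J}(\hat\pi).$$
The numbers $n_x$ of arrivals in the different contexts are now independent, with means $4np_x$.

For $z\in[0,1]^T$, let $\Gamma(z)=\mathbb E\,h(\theta^0+\sum_x\xi_xv^x)$ with independent $\xi_x\sim\text{Bernoulli}(z_x)$. This function is affine and nondecreasing in each coordinate.

Let $M_x$ be the largest posterior probability of any value of $J_x$ at the end of the experiment. The posterior mean of $\theta^J$ is entrywise at most $\theta^0+\sum_xM_xv^x$. Since $U_\theta$ is affine in $\theta$, Lemma 1(a) and Jensen's inequality give
$$\mathbb E\,U_{\theta^J}(\hat\pi)\le\mathbb E\,h\Bigl(\theta^0+\sum_xM_xv^x\Bigr)\le\mathbb E\,\Gamma(M).$$

Condition on the sequence of contexts and the experiment's random seed. The likelihood factors across contexts, so the $J_x$ remain independent under every posterior. After $i$ clients, let $Z_x(i)$ be the best achievable probability of guessing $J_x$, given its current posterior and free choice of actions for the remaining clients in context $x$.

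Each client changes only the coordinate of $Z$ belonging to that client's context. That coordinate does not increase in conditional expectation, because its definition maximizes over the next action. Hence $\Gamma(Z(i))$ is a supermartingale, and its final value is $\Gamma(M)$.

It remains to bound $Z_x(0)$. Fix any strategy with $n_x$ observations in context $x$. Let $P_j$ be its law when $J_x=j$, and let $P_0$ be its law under $\theta^0$. Put $\delta=r_x(2k_x)/k_0$. By (1) and the chain rule,
$$\sum_{j\in S_x}\mathrm{KL}(P_0\|P_j)\le2\delta^2n_x.$$
Pinsker's and Jensen's inequalities give $Z_x(0)\le1/k_x+\delta\sqrt{n_x/k_x}$. Therefore
$$\mathbb E Z_x(0)\le(1+2\sqrt2)/k_0\le\gamma.$$
Each $Z_x(0)$ is a function of $n_x$ alone, so these variables are independent. We conclude that
$$\mathbb E\,\Gamma(M)\le\mathbb E\,\Gamma(Z(0))=\Gamma(\mathbb EZ(0))\le\Gamma(\gamma,\dots,\gamma).\qquad∎$$

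### A.2 Two Ways to Lower a Table

Given $\theta\in\Theta$, fix an optimal policy $\pi^*$ that uses at most two actions per context, and write $s_x=s_x(\pi^*)$. The *depth of spending* in context $x$ is
$$D_x=\max\{j\le\lceil K/2\rceil:\ c_{xj}\le s_x\le c_{x,K+1-j}\}.$$
Call an inner action $a$ *remote* in context $x$ if $d(a)\ge2D_x$. Form $\theta^-$ by replacing each remote entry $\theta_{xa}$ with $(\theta_{xa}-r_x(d(a))/k_0)_+$.

**Lemma 3.** *Independently for each $x$, let $\theta'_x=\theta_x$ with probability $\gamma$, and let $\theta'_x=\theta^-_x$ otherwise. Then $h(\theta)-\mathbb E\,h(\theta')\le2\epsilon$.*

*Proof.* Let $T$ be the set of contexts in which $\pi^*$ uses a remote action. Fix $x\in T$ and such an action $a$.

Since $D_x<d(a)$, either $s_x<c_{x,D_x+1}$ or $s_x>c_{x,K-D_x}$. The two cases are symmetric, so assume the first. Then $c_{xa}>s_x$, so $\pi^*_x$ also uses an action $o$ with $c_{xo}\le s_x$. This action satisfies $o\le D_x$ and is not remote.

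Set $S_x=\{D_x+1,\dots,a\}$. It has at least $d(a)/2\ge k_0$ elements, and each has cost in $(s_x,c_{xa}]$. Let $\phi$ be the affine function through $(c_{xo},\theta_{xo})$ and $(c_{xa},\theta_{xa})$. With $\delta=r_x(d(a))/k_0$, define
$$\theta^0_{xj}=(\phi(c_{xj})-\delta)_+,\qquad v^x_{xj}=\phi(c_{xj})-\theta^0_{xj}\qquad(j\in S_x).$$
Let all other entries of $\theta^0$ equal those of $\theta^-$. The hypotheses of Lemma 2 hold.

For any value of $J_x$, there is a lottery on $\{o,J_x\}$ that spends $s_x$. Under $\theta^J$ it earns $\phi(s_x)$, which is what $\pi^*_x$ earns under $\theta$. Outside $T$, the rewards of $\pi^*$ are unchanged. Thus $h(\theta^J)\ge h(\theta)$.

On the other hand, lotteries on $\{o,a\}$ show that row $x$ of $\theta^0$ is at most the envelope of $\theta^-_x$. They also show that row $x$ of $\theta^0+v^x$ is at most the envelope of $\theta_x$. Outside $T$ we have $\theta^0_x\le\theta'_x$. By Lemma 1, the expectation on the right side of Lemma 2 is at most $\mathbb E\,h(\theta')$. ∎

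The next lemma handles contexts where spending itself is deep.

**Lemma 4.** *Let $T=\{x:D_x\ge k_0\}$. For $x\in T$, suppose that*
$$0\le\delta_x\le\min\Bigl\{1-\max_a\theta_{xa},\ r_x(2D_x)/k_0\Bigr\}.$$
*Then $\sum_{x\in T}p_x\delta_x\le65\Lambda\epsilon$.*

*Proof.* Write $w_x=p_x\delta_x$, $W=\sum_xw_x$, and $\eta=2\epsilon+\gamma W$. All sums in this proof run over $T$.

*Step 1: Simplifying the table.* For $x\in T$, call $\{D_x,\dots,K+1-D_x\}$ the *core*. Let $\theta^\circ_x$ equal $\bar\theta_x$ on the core and zero elsewhere. Outside $T$, let $\theta^\circ_x=\theta_x$.

Since $\theta^\circ\le\bar\theta$, we have $h(\theta^\circ)\le h(\theta)$. For $x\in T$, a lottery on at most two consecutive core actions spends $s_x$ and earns $V_x(s_x)$. Hence $\theta^\circ$ has an optimal policy $\pi^\circ$ that uses only core actions in $T$.

Call a table *reduced* if it is obtained from $\theta^\circ$ by lowering core entries, possibly below zero. For such a table, any mass outside the core can be moved to actions $1$ and $K$ without changing spending or reward. We may therefore restrict attention to policies that use only the core and these two actions in $T$. Let $y_x(\pi)$ be the mass on the core.

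*Step 2: Near-optimal policies cannot mix much.* We claim that every reduced table $\vartheta$ and every such feasible policy $\pi$ satisfy
$$\tfrac12\sum_xw_x\,y_x(\pi)\bigl(1-y_x(\pi)\bigr)\le h(\vartheta)-U_\vartheta(\pi)+\eta. \tag{2}$$

Fix $x\in T$. The entries of $\bar\vartheta_x$ lie in $[0,1-\delta_x]$; they are nonnegative because actions $1$ and $K$ have reward zero. One of these two actions has mass at least $(1-y_x)/2$. If it is action $1$, let $S_x$ consist of the $D_x$ cheapest actions. Otherwise, use the $D_x$ most expensive.

Each $j\in S_x$ has cost between that of this extreme action and the average cost of the core part of $\pi_x$. We can therefore move mass $y_x(1-y_x)/2$ from these two sources to $j$ while preserving spending. By concavity of the envelope, this does not lower the reward under $\bar\vartheta$.

Apply Lemma 2 with base table $\bar\vartheta$ and with $v^x=\delta_x$ on $S_x$. By the preceding move, its left side is at least $U_\vartheta(\pi)+\frac12\sum_xw_xy_x(1-y_x)$. By Lemma 1, its right side is at most $2\epsilon+h(\vartheta)+\gamma W$. This proves (2).

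*Step 3: Pushing mass out of the core.* For $t>0$, let $\pi^t$ maximize
$$U_{\theta^\circ}(\pi)-\frac t2\sum_xw_xy_x(\pi)^2.$$
Write
$$y^t_x=y_x(\pi^t),\qquad Q(t)=\sum_xw_x(y_x^t)^2,\qquad G(t)=h(\theta^\circ)-U_{\theta^\circ}(\pi^t)\ge0.$$

The function $U_{\theta^\circ}$ is concave and the quadratic term is differentiable. So $\pi^t$ remains a maximizer when the quadratic is linearized at $\pi^t$. In other words, $\pi^t$ is optimal for the reduced table whose core entries in context $x$ are lowered by $t\delta_xy_x^t$. Comparing it with $\pi^\circ$ on that table, and then applying (2), gives
$$G(t)\le t\sum_xw_xy_x^t(1-y_x^t)\le2t\eta.$$

The optimality of $\pi^{t/2}$ gives $G(t/2)+\frac t4Q(t/2)\le G(t)+\frac t4Q(t)$. Hence
$$Q(t/2)\le Q(t)+8\eta.$$
Also $\frac t2Q(t)\le1$, since all core mass can be moved to actions $1$ and $K$ at the same spending and a utility loss of at most 1. Thus $Q(2^\Lambda)\le\epsilon$. Halving $t$ a total of $\Lambda$ times yields
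$$Q(1)\le\epsilon+8\Lambda\eta.$$

*Step 4: Taking a midpoint.* The policy $(\pi^\circ+\pi^1)/2$ has regret at most $G(1)/2\le\eta$ under $\theta^\circ$. Its core masses satisfy $y_x(1-y_x)=(1-(y_x^1)^2)/4$. By (2), $(W-Q(1))/8\le2\eta$. Therefore
$$W\le\epsilon+(8\Lambda+16)\eta\le\epsilon+16\Lambda\eta=\epsilon+32\Lambda\epsilon+W/2,$$
and so $W\le65\Lambda\epsilon$. ∎

### A.3 Proof of Theorem 1

Fix $\theta\in\Theta$. First replace every entry $\theta_{xa}$ by $(\theta_{xa}-\epsilon)_+$, which lowers $h$ by at most $\epsilon$.

Then perform $1100\Lambda$ rounds. In each round, compute $\pi^*$ and the depths $D_x$ for the current table. Let $u_x$ be one minus the largest current entry in row $x$. Toss a fair coin:

- On heads, apply the random replacement of Lemma 3.
- On tails, in every context with $D_x\ge k_0$, subtract $\delta_x=\min\{u_x,r_x(2D_x)/k_0\}$ from all entries and take positive parts.

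The table stays in $\Theta$, and its entries never increase. By Lemmas 1(a), 3, and 4, each round lowers $h$ by at most $65\Lambda\epsilon$ in conditional expectation. The final table $\tilde\theta$ therefore satisfies
$$h(\theta)-\mathbb E\,h(\tilde\theta)\le C\Lambda^2\epsilon. \tag{3}$$

Now fix a context $x$ and an inner action $a$. Call a round *useful* in either of two cases:

- the action $a$ is remote, the coin lands heads, and row $x$ is replaced by its lowered version;
- the action $a$ is not remote and the coin lands tails.

Given the past, each round is useful with probability at least $1/4$.

In the first case, the entry $(x,a)$ falls by $r_x(d(a))/k_0$ or reaches zero. In the second case, $D_x>d(a)/2\ge k_0$. The entry then falls by at least that amount or reaches zero, unless $\delta_x=u_x<1/k_0$. In that exceptional event, $u_x$ doubles. Since $u_x\ge\epsilon$ initially and $u_x$ never decreases, the exception occurs at most $\Lambda$ times.

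After $k_0+\Lambda=129\Lambda$ useful rounds, the entry is therefore at most $\theta^\downarrow_{xa}$. The number of useful rounds stochastically dominates a binomial variable with mean $275\Lambda$. It falls short with probability at most $e^{-\Lambda}$.

By a union bound over actions, each row satisfies $\tilde\theta_x\le\theta_x^\downarrow$ with probability at least $1-\epsilon$. Lemma 1(a) gives $\mathbb E\,h(\tilde\theta)\le h(\theta^\downarrow)+\epsilon$. Together with (3), this proves the theorem. ∎

## B Proof for Section 4.2

Split the harmonic sample into two halves, each with $\lceil8k_0Hn\rceil$ clients.

*Estimating the inner actions.* Let $N_{xa}$ be the number of observations of $(x,a)$ in the first half. For inner $a$, let $\theta'_{xa}$ be their mean minus $\sqrt{2\Lambda/N_{xa}}$, clipped to $[0,1]$. Set it to zero if $N_{xa}=0$. For outer $a$, let $\theta'_{xa}=\theta_{xa}$; the decision rule will not need to know these entries.

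For each inner action, we claim that
$$\theta^\downarrow_{xa}\le\theta'_{xa}\le\theta_{xa} \tag{4}$$
with probability at least $1-3e^{-\Lambda}$. Given $N_{xa}>0$, the sample mean is within $\sqrt{2\Lambda/N_{xa}}$ of the truth except with probability $2e^{-\Lambda}$. This gives the upper inequality.

The lower inequality is automatic if $r:=r_x(d(a))$ equals 1. Otherwise $\mathbb EN_{xa}\ge16\Lambda/r^2$, so $N_{xa}\ge8\Lambda/r^2$ except with probability $e^{-\Lambda}$. Then $2\sqrt{2\Lambda/N_{xa}}\le r$, which proves the claim.

Let $B$ be the total probability under $p$ of the contexts in which (4) fails for some action. A union bound gives $\mathbb EB\le3\epsilon$.

*Replaying the experiment.* Condition on the first half, and let $\rho=1/(2k_0H)$. Process the records $(x,a,y)$ of the second half in order. For each record, ask the $(n,\epsilon)$-experiment which action $j$ it would take in context $x$, given the records accepted so far.

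- If $j$ is inner, accept with probability $\rho$, and report a fresh draw from $\nu_{\theta'_{xj}}$ as the reward for $j$.
- If $j$ is outer, reject unless $a=j$. If $a=j$, accept with probability $\rho Hd(j)\le1$ and report $y$.

Given the history and the context, the acceptance probability is exactly $\rho$ in both cases. The accepted records therefore have the law of the experiment run on the table $\theta'$.

The number accepted is binomial with mean at least $4n$. It is below $n$ with probability at most $e^{-n}\le\epsilon$, in which case we return the default. Otherwise we return the experiment's output after $n$ accepted records. Hence $\mathbb E[h(\theta')-U_{\theta'}(\hat\pi)]\le2\epsilon$.

Finally, (4) implies $h(\theta^\downarrow)-h(\theta')\le B$ and $U_{\theta'}(\hat\pi)-U_\theta(\hat\pi)\le B$. Adding these bounds gives
$$\mathbb E[h(\theta)-U_\theta(\hat\pi)]\le h(\theta)-h(\theta^\downarrow)+8\epsilon.$$
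Theorem 2 now follows from Theorem 1. ∎

## C Proofs for Section 5

We use one standard bandit result. Consider $k$ arms with 1-subGaussian noise and gaps at most 2. Running MOSS for $m\ge k$ pulls and returning the arm played at a uniformly random time gives expected suboptimality at most $C\sqrt{k/m}$ (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1).

### C.1 Proof of Theorem 3

The penalties for the two reference groups sum to
$$\sum_\ell\bigl(\lambda_{0,\ell}\,\mathbb Ef_\ell+\lambda_{1,\ell}(1-\mathbb Ef_\ell)\bigr).$$
Any vector $z\in\mathbb R^L$ can be written as $\lambda_0-\lambda_1$ with nonnegative weights. Up to a constant, the main context then contributes
$$(1-1/n)\sum_j\pi_j(\theta_j-A_j),\qquad A_j=\langle z,F_j\rangle-\min_i\langle z,F_i\rangle.$$
We call $A_j$ the *price* of action $j$.

*Choosing the weights.* Fix an action $a$, and put $k=\max\{d_F(a),2\}$. By slightly perturbing a direction that attains its depth, choose $z$ so that all prices are distinct and $A_a$ is among the $k$ smallest. Scale $z$ so that these $k$ prices are below 1 and the others are above 1. Let $a'\ne a$ be another of the $k$ actions, and put
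$$\zeta=\tfrac12\bigl(1-\max\{A_a,A_{a'}\}\bigr)>0.$$

*The adaptive experiment.* An action priced above 1 is worse than the action priced at zero on every table. So it suffices to run MOSS on the $k$ remaining actions, with their prices subtracted from the rewards.

At least $n/2$ clients belong to the main context except with probability $2/n$, in which case we return the default. The reference contexts contribute at most $1/n$ to regret. For $n\ge2K$, this gives an $(n,\epsilon)$-experiment with $\epsilon=C\sqrt{d_F(a)/n}$.

*The static design.* Suppose the design assigns $a$ to at most $m$ clients of the main context in expectation. Let $\Delta=1/(4\sqrt m)$, and suppose $\Delta\le\zeta$. Consider the two tables
$$\theta_a=A_a+\zeta\pm\Delta,\qquad\theta_{a'}=A_{a'}+\zeta,$$
with all other entries zero.

By (1), the laws of the data have KL divergence at most $8\Delta^2m=1/2$, and hence total variation distance at most $1/2$. The regret is at least $\Delta(1-\hat\pi_a)/2$ under the plus sign, and at least $\Delta\hat\pi_a/2$ under the minus sign. One of the two expected regrets is therefore at least
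$$\frac{\Delta}{8}=\frac1{32\sqrt m}.$$

*Choosing the action.* The expected assignment counts sum to at most $N$. So for some $a$ we may take $m=N/(H_Fd_F(a))$, which gives regret at least $c_0\epsilon\sqrt{H_Fn/N}$. For round-robin assignment, take an action of depth 1 and $m=2N/K$. In both cases $m\ge n/K^2$, so $\Delta\le\zeta$ once $n$ is large enough for the given menu.

For $F_a=a/K$, use the prices $(j-1)/(k-1/2)$, or their mirror image. Then $\zeta\ge1/(4K)$.

For $F_a=(a/K,a^2/K^2)$ and $a<K$, use $A_j=(j-a-1/4)^2-1/16$, which is an affine function of $F_j$. Use the mirror image for $a=K$. The prices below 1 are $0$ and $1/2$, the others exceed 1, and $\zeta=1/4$. For both menus, $n_0=K^4$ suffices. ∎

### C.2 Proof of Proposition 1

Take $M=2^K$ equally likely contexts. Action 1 is free, all other actions cost 1, and the budget is $1/M$. Feasibility then means $\sum_x\sum_{a>1}\pi_{xa}\le1$. An optimal policy funds the single pair $(x,a)$ with the largest effect $\theta_{xa}-\theta_{x1}$, provided that effect is positive.

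Let $n=K^2M$. Every context receives at least $K^2/2$ clients except with probability $Me^{-K^2/8}$, in which case we fund nothing. In each context, use a third of these clients to select a paid action with MOSS. Use the remaining two thirds to estimate its effect relative to action 1. Fund the pair with the largest estimate, provided that estimate is positive.

In the best context, the selected action has expected suboptimality $O(K^{-1/2})$. The largest estimation error over all contexts has expectation $O(\sqrt{\log M}/K)=O(K^{-1/2})$. We thus have an $(n,\epsilon)$-experiment with
$$\epsilon=\frac{C}{M\sqrt K},\qquad\text{so that }\Lambda=\Theta(K).$$

For the lower bound, choose one of the $M(K-1)$ paid pairs uniformly at random. Give it mean $\Delta=\frac18\sqrt{n/N}$, and give all other pairs mean zero. The assignment counts of a static design do not depend on this choice. Comparing with the all-zero table and using (1), the mutual information between the chosen pair and the data is at most
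$$\frac{2\Delta^2N}{M(K-1)}\le\frac K{16}.$$

By Fano's inequality, any guess of the pair is correct with probability at most $(K/16+\ln2)/(K\ln2)\le1/2$. A feasible policy defines such a guess, by selecting each paid pair with probability $\hat\pi_{xa}$. Its expected regret is therefore at least
$$\frac{\Delta}{2M}=\frac1{16M}\sqrt{\frac nN}\ \ge\ c_0\,\epsilon\sqrt{\frac{\Lambda n}{N}}.\qquad∎$$
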